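# Full-Pose Tracking with Position Priority for Aerial Vehicles with Convex Force Sets: Solvability and Least Attitude Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with limited lateral force is usually asked to follow the reference position always, to follow the reference attitude when the pose is feasible, and otherwise to hold the closest feasible attitude. We determine which vehicles can do this. The force set is any compact convex set containing the origin, and the moment is an independent input. References have bounded rates and a thrust that stays away from zero and from its maximum.

A causal controller meets the first two goals, with an arbitrarily small thrust reserve, if and only if the spherical slices of the force set are connected. If the force norm also has no local maximum in the thrust range, the infimal worst-case loss against the closest feasible attitude equals a mountain-pass value. One construction approaches this value from every initial state, with bounded moment and finite-time position convergence. When errors are measured by the rotation angle, the value is zero exactly when every slice is a sphere with disjoint round caps removed. This excludes every three-dimensional force polytope with a vertex at the origin. For slow flight, the same criterion and the same value hold under coupled force–moment rotor limits.

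## I. Introduction

Multirotors with tilted propellers can push sideways without rotating, but only within a limit. When a reference exceeds that limit, the accepted policy is to keep the position and give up as little attitude as possible.

Franchi, Carli, Bicego and Ryll [1] formulated this policy for the class of laterally bounded force (LBF) vehicles. At each instant their controller selects, among the attitudes that can deliver the required force, one closest to the reference. They prove exponential tracking under the assumption that the selection is twice differentiable in time. They propose the method both for round force sets and for the more complicated sets of real platforms.

The assumption hides a question about the vehicle itself. The closest feasible attitude can jump, and a rigid body cannot follow a jump. To keep its position, the body must travel through attitudes that still deliver the force. Does such a route exist? Can it be flown with bounded moment and no knowledge of the future? How much attitude accuracy does it cost?

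We answer these questions for compact convex force sets containing the origin, and for references with bounded rates whose thrust stays away from zero and from its maximum.

1. Theorem 1 gives necessary and sufficient conditions for position priority to be achievable, with and without a thrust reserve.
2. Theorem 2 gives the exact infimum of the worst-case attitude loss over all causal controllers. It assumes that the force norm has no local maximum in the thrust range, which is automatic for polytopes with connected slices.
3. Theorem 3 identifies the force sets for which this infimum is zero, both for the rotation angle and for the cost used in [1]. The three model sets of [1] qualify. Typical force polytopes do not.
4. Theorem 4 extends the criterion and the value to the full wrench polytope of a fixed-rotor vehicle in slow flight.

Section II defines the problem. Section III proves the first two theorems, Section IV evaluates the loss, and Section V treats rotor limits. Two geometric lemmas are in the Appendix.

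### A. Motivations and State of the Art

Position priority appears in [2] for vehicles with a tilting thrust. The controller of [1] extends the geometric design of [3] to general lateral bounds. Invernizzi, Lovera and Zaccarian [4], [5] replace the pointwise selection by a dynamic attitude planner for a circular cone. The design in [5] converges from every position error, with a restriction on the initial attitude error. We use its planner–tracker architecture and its error coordinates.

More recent work uses feasible force sets in guidance and in cant-angle selection [6], [7], obtains practical tracking through vanishing thrust [8], and selects the attitude by allocation cost [9]. To our knowledge, no earlier result characterizes the vehicles for which the priority problem is solvable, or determines the least attitude loss.

Some of our tools have relatives elsewhere. Approximation theory links near-best continuous selections to the connectedness of intersections with balls [10], [11]. The sets in Theorem 3(a) are those with Banchoff's spherical two-piece property [12]. Following a command while a feasible backup exists, as in Lemma 4, is an idea from viability theory and safety filtering [13], [14].

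## II. Aerial Vehicles with Convex Force Sets

With the mass normalized to one, the model is

$$
\ddot p=-ge_3+Ru,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+\tau. \tag{1}
$$

Here $p\in\mathbb R^3$, $R\in SO(3)$, and $J$ is the inertia matrix. The body force $u$ belongs to a compact convex set $\mathcal U\ni0$, possibly with empty interior. Until Section V, the moment $\tau$ is independent of $u$, as in [1].

Let $\bar\rho=\max_{\mathcal U}|u|>0$, and fix an open interval $I\subset(0,\bar\rho)$ of thrust levels. The *slice* at level $\rho$ and the set of attitudes that can deliver a world force $f$ are

$$
K_\rho=\{y\in S^2:\rho y\in\mathcal U\},\qquad
\mathcal R(f)=\{R\in SO(3):R^Tf\in\mathcal U\}.
$$

The slices shrink as $\rho$ grows. A *peak* is a local maximizer of the norm on $\mathcal U$. A point $u\in\mathcal U$ is *stationary* if $u^T(w-u)\le0$ for all $w\in\mathcal U$. Every peak is stationary, and so is the origin.

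Let $d(R,A)$ be the rotation angle of $R^TA$. Attitude error is measured by a continuous pseudometric $D$ on $SO(3)$. We require that any $A,B$ be joined by a *segment*, that is, a smooth path $\gamma$ with

$$
D(A,\gamma(s))+D(\gamma(s),B)=D(A,B).
$$

Examples are $d$, every other Riemannian distance, and the *pointing angle* $\angle(Re_3,Ae_3)$. The last has the same minimizers as the cost worked out in [1]. Put

$$
D^*(f,A)=\min_{R\in\mathcal R(f)}D(R,A),
$$

and let $\overline{\mathcal R}(f,A)$ be the set of minimizers.

A reference $(p_r,R_r)$, defined for $t\ge0$, requires the force $f_r=\ddot p_r+ge_3$. For $[a,b]\subset I$ and $L>0$, the class $\mathcal Q(a,b,L)$ consists of the references for which $f_r$ and $R_r$ are $C^{1,1}$ and, almost everywhere,

$$
a\le|f_r|\le b,\qquad |\dot f_r|,|\omega_r|\le L,\qquad |\ddot f_r|,|\dot\omega_r|\le L^2.
$$

For $\mu\ge0$, write $f^\mu=(1+\mu/|f|)f$. A reference is *eventually $\mu$-feasible* if $R_r\in\mathcal R(f_r^\mu)$ for all large $t$. The references called sufficiently inside in [1] have this property for some $\mu>0$.

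**Definition 1.** A *controller* assigns measurable inputs, with $u\in\mathcal U$, to each initial state and each reference in $\mathcal Q(a,b,L)$. It must be causal: from the same initial state, references that agree on $[0,t]$ receive inputs that agree almost everywhere on $[0,t]$. It is a *priority controller with reserve $\mu$* if, for every initial state and reference:

- (P0) $\tau$ and $\omega$ are bounded;
- (P1) $e=p-p_r$ and $\dot e$ tend to zero;
- (P2) $d(R,R_r)\to0$ if the reference is eventually $\mu$-feasible.

Its *loss* is the supremum, over initial states and references, of

$$
\limsup_{t\to\infty}\,\big[D(R,R_r)-D^*(f_r,R_r)\big].
$$

The controller may be discontinuous and may have arbitrary memory.

**Definition 2.** The *barrier* $\beta(f,A)$ is the infimum of the $\delta\ge0$ for which $\overline{\mathcal R}(f,A)$ lies in a single connected component of

$$
\{R\in\mathcal R(f):D(R,A)\le D^*(f,A)+\delta\}.
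$$

We set $\Delta=\sup\{\beta(f,A):|f|\in I,\ A\in SO(3)\}$.

The barrier is the height of the mountain pass between equally good feasible attitudes. It does not involve the dynamics.

A *continuum* is a nonempty compact connected set. We use two standard facts about compact metric spaces.

- (T1) Every sequence of continua has a subsequence converging to a continuum in the Hausdorff metric. In particular, a decreasing intersection of continua is a continuum.
- (T2) If a continuous surjection has connected fibers, its domain is connected if and only if its image is.

**Proposition 1.**

(i) For $|f|\in I$, the set $\mathcal R(f)$ is connected if and only if $K_{|f|}$ is.

(ii) If no peak has norm in $I$, then $D^*$ is continuous on $\{|f|\in I\}\times SO(3)$.

(iii) If $\mathcal U$ is a polytope, its peaks are the vertices $v$ with $v^T(w-v)<0$ for every other vertex $w$. A peak of norm $\rho<\bar\rho$ makes $K_\rho$ disconnected.

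*Proof.* (i) Apply (T2) to $R\mapsto R^Tf/|f|$, whose fibers are circles.

(ii) Lower semicontinuity follows from compactness. Let $R\in\mathcal R(f)$. Arbitrarily near $R^Tf$ there is $w\in\mathcal U$ with $|w|>|f|$. For $f'$ close to $f$ we have $|f'|w/|w|\in\mathcal U$, so $\mathcal R(f')$ contains an attitude near $R$. This gives upper semicontinuity.

(iii) We use $|w|^2=|v|^2+2v^T(w-v)+|w-v|^2$. A peak $v$ must satisfy $v^T(w-v)<0$ for all $w\in\mathcal U\setminus\{v\}$, so it is a vertex. Conversely, the inequalities at the other vertices give $v^T(w-v)\le-c|w-v|$ on $\mathcal U$ for some $c>0$. Then $v$ is a strict local maximizer, and $v/|v|$ is isolated in its slice. If $|v|<\bar\rho$, that slice also contains the nonempty set $K_{\bar\rho}$, which does not contain $v/|v|$. ∎

## III. Full-Pose Control with Position Priority

**Theorem 1 (Solvability).**

(a) Priority controllers exist for all $[a,b]\subset I$, $L>0$ and $\mu>0$ if and only if $K_\rho$ is connected for every $\rho\in I$.

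(b) Priority controllers with reserve $\mu=0$ exist for all $[a,b]\subset I$ and $L>0$ if and only if these slices are connected and no stationary point has norm in $I$.

**Theorem 2 (Least loss).** Assume that $K_\rho$ is connected for every $\rho\in I$ and that no peak has norm in $I$.

(a) If $\delta>\Delta$, there is a priority controller with loss at most $\delta$ for all $[a,b]\subset I$, $L>0$ and $\mu>0$. If no stationary point has norm in $I$, one can take $\mu=0$.

(b) If $\delta<\Delta$, there are $[a,b]\subset I$ and $\mu>0$ for which no priority controller has loss at most $\delta$, however small $L$ is.

We first prove the negative statements and then construct the controller.

### A. Obstructions

**Lemma 1.** Properties (P0) and (P1) imply $\operatorname{dist}(R^Tf_r,\mathcal U)\to0$.

*Proof.* We have $\ddot e=Ru-f_r$, and $u$, $\omega$, $\dot f_r$ are bounded. Hence, uniformly in $t$,

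$$
R(t)^Tf_r(t)=\frac1h\int_t^{t+h}u\,ds-R(t)^T\frac{\dot e(t+h)-\dot e(t)}h+O(h).
$$

The average belongs to $\mathcal U$. Let $t\to\infty$ and then $h\to0$. ∎

**Lemma 2.** Suppose a priority controller for $\mathcal Q(a,b,L)$ has reserve $\mu$ and loss at most $\delta$. Let $a\le|f|\le b$, $R_0,R_1\in\mathcal R(f^\mu)$ and $A\in SO(3)$. Then some continuum $\Gamma\subset\mathcal R(f)$ contains $R_0,R_1$ and satisfies

$$
D(R,A)\le\max_{i=0,1}D(R_i,A)+\delta\qquad\text{for all }R\in\Gamma. \tag{2}
$$

*Proof.* Fix an initial state and take $f_r\equiv f$. The attitude reference rests at $R_0$, moves along segments to $A$ and then to $R_1$, rests there, returns the same way, and repeats. Each segment is traversed from rest to rest, slowly enough for the bounds of $\mathcal Q(a,b,L)$.

The $n$th rest lasts at least one time unit and ends at a time when $d(R,R_r)\le1/n$. Such a time exists by (P2), applied to the reference that rests forever from that stage on. By causality, later choices do not change the solution up to that time.

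Let $\Gamma$ be the set of limit points of $R(t)$ for the resulting reference. It is a continuum by (T1), it contains $R_0$ and $R_1$, and it lies in $\mathcal R(f)$ by Lemma 1. When $R_r(t)$ is on the segment from $R_i$ to $A$, we have $D^*(f,R_r)\le D(R_i,R_r)$. Therefore

$$
\begin{aligned}
D(R,A)&\le D(R,R_r)+D(R_r,A)\\
&\le D(R_i,R_r)+\delta+o(1)+D(R_r,A)\\
&=D(R_i,A)+\delta+o(1).
\end{aligned}
$$

This proves (2). ∎

*Proof of necessity in Theorem 1(a), and of Theorem 2(b).* Suppose that for every $[a,b]\subset I$ and $\mu>0$ there is, for some $L$, a priority controller with loss at most $\delta$. For Theorem 1 we may take $\delta=\max D$.

Let $|f|\in I$ and $R_0,R_1\in\mathcal R(f)$. For large $n$, apply Lemma 2 to the force $(1-1/n)f$ with reserve $|f|/n$. By (T1), a subsequence of the resulting continua converges to a continuum in $\mathcal R(f)$ that contains $R_0,R_1$ and satisfies (2). Thus $\mathcal R(f)$ is connected, and so is $K_{|f|}$. Taking $R_0,R_1\in\overline{\mathcal R}(f,A)$ gives $\beta(f,A)\le\delta$. Hence $\Delta\le\delta$. ∎

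*Proof of necessity in Theorem 1(b).* A controller with reserve zero also has every positive reserve, so the slices are connected.

Suppose $\rho n$ is stationary, with $\rho\in I$ and $|n|=1$. Then $n^Tu\le\rho$ on $\mathcal U$. Take $a=\rho<b$ with $b\in I$, and consider

$$
R_r\equiv\mathrm{Id},\qquad f_r=(\rho+\sigma(t))n.
$$

The function $\sigma$ vanishes except for bumps

$$
\sigma(t_k+s)=\kappa s^2(1-s)^2,\qquad 0\le s\le1,
$$

where $\kappa>0$ is small enough for the reference to lie in $\mathcal Q(a,b,L)$. Between bumps the reference is feasible. As in Lemma 2, we can choose $t_k\ge t_{k-1}+2$ so that $d(R,\mathrm{Id})\le1/k$ on $[t_k-1,t_k]$.

Put $y=R^Tn$. By (P0), $|\ddot y|\le M$ for some $M$. For every $h\in(0,1]$, Taylor's formula gives $|\dot y(t_k)|\le2/(kh)+Mh/2$. Thus $\dot y(t_k)\to0$, and

$$
\limsup_k|y(t_k+s)-n|\le Ms^2/2.
$$

Since $n^Ty=1-|y-n|^2/2$, Lemma 1 yields

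$$
\big(\rho+\kappa s^2(1-s)^2\big)\big(1-M^2s^4/8\big)\le\rho.
$$

This is false for small $s>0$. ∎

**Remark 1.** Lemma 2 also holds for controllers with a fixed finite preview of the reference: prolong each rest by the preview horizon. Such preview therefore neither removes the connectedness condition nor reduces the least loss.

### B. The Attitude Planner

Assume that the slices at levels in $I$ are connected. Fix $a'\le b'$ and $\mu\ge0$ with $[a',b'+\mu]\subset I$. If $\mu=0$, assume also that no stationary point has norm in $I$. In both cases the compact set

$$
\mathcal G=\{u:a'\le|u|\le b',\ u^\mu\in\mathcal U\}\subset\mathcal U
$$

contains no stationary point.

The planner receives a $C^{1,1}$ signal $(f,R_r)$ with $a'\le|f|\le b'$ and $|\dot f|,|\ddot f|,|\omega_r|,|\dot\omega_r|\le2$. A bound is *uniform* if it does not depend on this signal or on time. The first stage finds a nearly feasible route. The second makes it exactly feasible.

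**Lemma 3.** For every $\eta>0$ there is a causal rule producing a $C^{1,1}$ attitude $Q(t)$, with two uniformly bounded derivatives, such that:

(i) $\operatorname{dist}(Q^Tf,\mathcal G)<\eta$ at all times;

(ii) if no peak has norm in $I$, then $D(Q,R_r)<D^*(f^\mu,R_r)+\Delta+\eta$ at all times;

(iii) if $R_r\in\mathcal R(f^\mu)$ for all large $t$, then $Q=R_r$ for all large $t$.

*Proof.* Let $X$ be the compact set of pairs $\xi=(f,A)$ with $a'\le|f|\le b'$, and put

$$
\mathcal M(\xi)=\{E\in SO(3):AE\in\overline{\mathcal R}(f^\mu,A)\}.
$$

Call $E$ *good for $\xi$* if $Q=AE$ and $R_r=A$ satisfy the inequality in (i) and, in the peak-free case, the one in (ii). By Proposition 1(ii), the good pairs form an open subset of $X\times SO(3)$.

*Claim.* There are $\sigma>0$ and $N$ with the following property. If $\xi_0,\xi_1$ are within distance $\sigma$ and $E_i\in\mathcal M(\xi_i)$, then $E_0$ and $E_1$ are joined by a path of at most $N$ minimizing geodesic arcs, all of whose points are good for every $\xi$ within $\sigma$ of $\xi_1$.

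Otherwise, take counterexamples with $\sigma=1/n$ and $N=n$. Along a subsequence, $\xi_0^n,\xi_1^n\to\xi=(f,A)$ and $E_i^n\to E_i$, with $AE_i\in\mathcal R(f^\mu)$. Some continuum of points good for $\xi$ contains $E_0$ and $E_1$. If (ii) is not required, take $A^T\mathcal R(f^\mu)$. If it is, continuity of $D^*$ gives $E_i\in\mathcal M(\xi)$, and Definition 2 provides the continuum at height $\Delta+\eta/2$.

By openness and compactness, a connected open neighborhood $O$ of this continuum is good for all parameters near $\xi$. Join $E_0$ to $E_1$ by finitely many geodesic arcs in $O$, and add two short arcs to reach $E_0^n$ and $E_1^n$. For large $n$ this is a contradiction, and the claim follows.

Choose $H>0$ so that $\xi(t)=(f(t),R_r(t))$ moves by at most $\sigma$ in time $H$. At time $kH$, select $E_k\in\mathcal M(\xi(kH))$ by a fixed rule, taking $E_k=\mathrm{Id}$ whenever $R_r\in\mathcal R(f^\mu)$ at that time. Put $E_{-1}=E_0$.

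During $[kH,(k+1)H]$, let $E(t)$ follow a path from $E_{k-1}$ to $E_k$ given by the claim, and keep it constant if they coincide. Each arc is traversed in time $H/N$ with one fixed smooth rest-to-rest profile. Then $Q=R_rE$ has all the stated properties. ∎

Projecting $Q^Tf$ onto $\mathcal U$ would change the thrust magnitude and could destroy differentiability. The next lemma avoids both effects. It also eventually reproduces any signal that remains feasible, even on the boundary of $\mathcal U$.

**Lemma 4.** There are $\eta_1,C_1>0$, depending only on $\mathcal U$ and $\mathcal G$, with the following property. Let $0<\eta\le\eta_1$ and $M\ge1$. There is a causal rule sending each $C^{1,1}$ curve $v$ with

$$
\operatorname{dist}(v,\mathcal G)\le\eta,\qquad|\dot v|,|\ddot v|\le M
$$

to a $C^{1,1}$ curve $u$, with two derivatives bounded independently of $v$, such that

$$
u\in\mathcal U,\qquad|u|=|v|,\qquad|u-v|\le C_1\eta.
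$$

If $v(t)\in\mathcal U$ for all large $t$, then $u(t)=v(t)$ for all large $t$.

*Proof.* Take $\eta_0,C_0,\Lambda$ from Lemma 5 in the Appendix, and let $\eta_1=\min\{1,\eta_0/5,a'/10\}$. Put $h=\eta/(2M)$, $t_k=kh$ and $T_k=[t_k,t_{k+2}]$. The curve $v$ varies by at most $\eta$ on $T_k$.

Call $s\in T_k$ *safe* if there is a $C^{1,1}$ backup curve $q:[s,t_{k+2}]\to\mathcal U$ with

$$
q(s)=v(s),\qquad\dot q(s)=\dot v(s),\qquad|\ddot q|\le M.
$$

For $s=t_{k+2}$ this just means $v(s)\in\mathcal U$. The safe times form a closed set: extend backups to the left by $v$ and apply the Arzelà–Ascoli theorem. Safety depends only on $(k,s,v(s),\dot v(s))$, and we fix one backup for each safe value of these data.

We construct a curve $z_k$ on $T_k$ such that

$$
z_k\in\mathcal U,\qquad|z_k|\le|v|,\qquad|z_k-v|\le4\eta. \tag{3}
$$

If $t_k$ is not safe, choose $w\in\mathcal G$ within $\eta$ of $v(t_k)$ and set $z_k\equiv(1-2\eta/|w|)w$. Since $|v-w|\le2\eta$ on $T_k$, (3) holds.

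If $t_k$ is safe, let $s$ be the largest time such that all of $[t_k,s]$ is safe, and let $q$ be its backup. Set $z_k=v$ on $[t_k,s]$ and

$$
z_k(t)=q(t)-M(t-s)^2\frac{q(t)}{|q(t)|},\qquad t\ge s.
$$

We have $|q-v|\le M(t-s)^2\le\eta$ and $|q|\ge a'-2\eta>\eta$. So $z_k$ lies between $0$ and $q$, and

$$
|z_k|=|q|-M(t-s)^2\le|v|,\qquad|z_k-v|\le2\eta.
$$

Values and first derivatives match at $s$.

In both cases $z_k$ is $C^{1,1}$ with bounds independent of $v$ and $k$. It is also causal. Two signals that agree up to time $t$ have the same safe times up to $t$, so either both switch at the same $s<t$ or neither switches before $t$. If $v\in\mathcal U$ throughout $T_k$, then $v$ is its own backup at every time, and $z_k=v$.

Take a smooth partition of unity $(\phi_k)$ on $[0,\infty)$, with $\phi_k$ supported in $T_k$ and with two uniformly bounded derivatives. By convexity, $z=\sum_k\phi_kz_k$ satisfies (3). In particular $\operatorname{dist}(z,\mathcal G)\le5\eta$ and $0\le|v|-|z|\le4\eta$, so we may set

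$$
u=\Lambda(z,|v|). \tag{4}
$$

Lemma 5 gives all the claims, with $C_1=4(1+C_0)$. ∎

Now fix a small $\eta$. Lemma 3 produces $Q$, together with a uniform bound $M$ on the derivatives of $v=Q^Tf$. Lemma 4 then produces $u$. Let $P$ be the smallest rotation taking $u$ to $v$. It depends smoothly on $(u,v)$, since their angle is $O(\eta)$. The planned attitude is $R_d=QP$, and

$$
R_d^Tf=u\in\mathcal U,\qquad d(R_d,Q)=O(\eta). \tag{5}
$$

The constant in (5) does not depend on $M$. The angular velocity $\omega_d$ of $R_d$ and its derivative are uniformly bounded.

### C. The Control Law

The following result contains the positive parts of Theorems 1 and 2.

**Proposition 2.** Let the slices at levels in $I$ be connected, and let $[a,b]\subset I$. Let $\mu>0$, or let $\mu=0$ if no stationary point has norm in $I$. Then there is a constant $C$ such that, for every $L>0$, some priority controller with reserve $\mu$ satisfies the following for every initial state and reference:

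(i) $|\tau|\le CL^2$ almost everywhere;

(ii) after a finite time, $p=p_r$ and $|\omega|\le CL$;

(iii) after a finite time, $R=R_r$ if the reference is eventually $\mu$-feasible.

If no peak has norm in $I$ and $\delta>\Delta$, the loss can also be made at most $\delta$, with $C$ depending on $\delta$.

*Proof.* The change of variables $t'=Lt$, $e'=L^2e$, $\omega'=\omega/L$, $\tau'=\tau/L^2$ preserves the rotational dynamics and the equation $\ddot e=Ru-f_r$. We may therefore assume $L=1$.

Choose $\nu\in(0,1]$ with $[a',b']=[a-\nu,b+\nu]\subset I$. Decreasing a positive $\mu$ only strengthens the statement, so we may assume $b'+\mu\in I$. Feed the planner with $f=f_r+c$, where the correction $c$ will satisfy $|c|,|\dot c|,|\ddot c|\le\nu$. At all times apply $u=R_d^Tf$, which is admissible by (5).

As in [5], put $\tilde R=RR_d^T$ and $\tilde\omega=R_d(\omega-\omega_d)$. The moment

$$
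\tau=\omega\times J\omega+J\big(\dot\omega_d-\omega_d\times\omega+R_d^T\alpha\big) \tag{6}
$$

gives

$$
\dot{\tilde R}=\tilde R[\tilde\omega]_\times,\qquad
\dot{\tilde\omega}=\alpha,\qquad
\ddot e=c+(\tilde R-\mathrm{Id})(f_r+c). \tag{7}
$$

Fix a smooth function $\chi$ equal to $1$ near $(-\infty,0]$ and to $0$ on $[1,\infty)$. The reference is acquired in three phases, with $c=0$ during the first two.

*Phase 1.* Apply $\tau=-J\omega/|J\omega|$. Then $|J\omega|$ decreases at unit rate, so $\omega=0$ at a finite time $t_1$.

*Phase 2.* Write $\tilde R(t_1)=\exp[\theta]_\times$ with $|\theta|\le\pi$. Use (6), with $\alpha$ chosen so that

$$
\tilde R(t_1+s)=\exp\big(\chi(s)[\theta]_\times\big)\exp\big(s\chi(s)[\tilde\omega(t_1)]_\times\big).
$$

This curve has the correct initial value and velocity. Since $|\tilde\omega(t_1)|=|\omega_d(t_1)|$, both $\omega$ and $\tau$ are uniformly bounded from $t_1$ on. From $t_2=t_1+1$ on, $R=R_d$ and $\ddot e=c$.

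*Phase 3.* Set

$$
c(t_2+s)=\frac{d^2}{ds^2}\Big[\chi(s/T)\big(e(t_2)+s\dot e(t_2)\big)\Big].
$$

For the given errors, $c$, $\dot c$ and $\ddot c$ are $O(1/T)$. Choose $T$ large enough that they are at most $\nu$. From $t_2+T$ on, $e=0$ and $f=f_r$.

This proves (i) and (ii). For an eventually $\mu$-feasible reference, Lemma 3(iii) gives $Q=R_r$ for large $t$. Lemma 4 then gives $P=\mathrm{Id}$, which proves (iii).

In the peak-free case, for large $t$,

$$
D(R,R_r)\le D(R_d,Q)+D^*(f_r^\mu,R_r)+\Delta+\eta.
$$

Both $D$ and $D^*$ are uniformly continuous on the compact sets involved. By (5), taking first $\mu$ and then $\eta$ small makes the right-hand side at most $D^*(f_r,R_r)+\delta$. ∎

**Remark 2.** After Phase 3 one can close the loops with

$$
\alpha=-\tfrac12(\tilde R-\tilde R^T)^\vee-\tilde\omega,\qquad
\ddot c=-e-4\dot e-6c-4\dot c.
$$

This does not change the solution above. In (7), a locally exponentially stable attitude system now drives a linear system with all poles at $-1$, through the bounded gain $f_r+c$. Hence the zero error is locally exponentially stable, and small errors respect the bounds on $c$. The differentiability of $R_d$, assumed in [1], is here provided by the planner.

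## IV. The Barrier in Important Cases

We now determine when the closest feasible attitude can be approached with arbitrary accuracy. An *open cap* is an open metric ball of $S^2$ with radius in $(0,\pi]$. A *parallel* is a set $\{y\in S^2:e_3^Ty=\text{const}\}$.

**Theorem 3.** Let $|f|=\rho\in I$ and let $K_\rho$ be connected.

(a) For the rotation angle, $\beta(f,A)=0$ for all $A$ if and only if $S^2\setminus K_\rho$ is a union, possibly empty, of pairwise disjoint open caps.

(b) For the pointing angle, $\beta(f,A)=0$ for all $A$ if and only if $K_\rho$ meets every parallel in a connected or empty set.

*Proof.* By (T1), $\beta(f,A)=0$ if and only if $\overline{\mathcal R}(f,A)$ is connected. Put $n=f/\rho$ and $y=R^Tn$.

(a) Let $x=A^Tn$. The rotation $R^TA$ takes $x$ to $y$, so $d(R,A)\ge\angle(x,y)$. For a given $y$, equality holds for exactly one $R$ if $y\ne-x$, and for a circle of attitudes if $y=-x$. Thus $\overline{\mathcal R}(f,A)$ maps, with connected fibers, onto the set of points of $K_\rho$ nearest to $x$. Apply (T2) and Lemma 6 in the Appendix.

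(b) The map $R\mapsto(Re_3,R^Tn)$ is onto the pairs $(x,y)$ of unit vectors with $\angle(x,n)=\angle(e_3,y)$. Its fibers are points or circles. The angles $\angle(e_3,y)$, for $y\in K_\rho$, fill a compact interval. Let $\theta$ be its point nearest to $\angle(Ae_3,n)$. Then $\overline{\mathcal R}(f,A)$ is the preimage of

$$
B\times\{y\in K_\rho:\angle(e_3,y)=\theta\},
$$

where $B$ consists of the points nearest to $Ae_3$ among those at angle $\theta$ from $n$. The set $B$ is a point or a circle. Every $\theta$ in the interval occurs for some $A$, so (T2) concludes the proof. ∎

**Corollary 1.** Let $\mathcal U\ni0$ be a three-dimensional convex polytope.

(i) All slices with $0<\rho<\bar\rho$ are connected if and only if $\mathcal U$ has exactly one peak.

(ii) At a level $\rho\in(0,\bar\rho)$ with connected slice, the barrier for the rotation angle vanishes identically if and only if no edge of $\mathcal U$ meets the open ball $B_\rho=\{|u|<\rho\}$.

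(iii) If the origin is a vertex and the slices at levels in $I$ are connected, then $\Delta>0$ for the rotation angle. The same holds for the pointing angle if $\mathcal U$ is also invariant under a nontrivial rotation about $e_3$.

*Proof.* (i) If $K_\rho$ is disconnected, then $\{u\in\mathcal U:|u|\ge\rho\}$ splits into two nonempty compact parts, and each contains a peak. Conversely, suppose there are two peaks. If one has norm below $\bar\rho$, use Proposition 1(iii). Otherwise $K_{\bar\rho}$ is disconnected, and by (T1) so is some lower slice.

(ii) For each facet, let $H_i$ be its outer open half-space. Suppose no edge meets $B_\rho$. A facet that meets $B_\rho$ then contains the whole intersection of its plane with $B_\rho$. Fix an interior point $o$ of $\mathcal U$ in $B_\rho$. The segment from $o$ to a point $q\in\partial B_\rho\setminus\mathcal U$ leaves $\mathcal U$ through such a facet. So the caps $H_i\cap\partial B_\rho$ of these facets cover $\partial B_\rho\setminus\mathcal U$. If $q$ belonged to two of them, the segment would cross both facets inside $B_\rho$. It meets $\partial\mathcal U$ only once, so it would meet an edge. The caps are therefore disjoint.

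Conversely, suppose $\partial B_\rho\setminus\mathcal U$ is a union of disjoint open caps. The slice has nonempty interior, so each cap is bounded by a nondegenerate circle, which lies in $\partial\mathcal U$. Infinitely many points of that circle lie in one facet. Hence the cap is $H_i\cap\partial B_\rho$ for that facet.

Two of these half-spaces cannot meet inside $\overline B_\rho$, because their intersection is convex and unbounded and would reach the sphere. So no two of their planes meet in $B_\rho$. The convex set $\overline B_\rho\setminus\bigcup H_i$, with the union taken over these facets, thus has all its extreme points on the sphere, where they belong to $\mathcal U$. It therefore equals $\mathcal U\cap\overline B_\rho$, and no edge meets $B_\rho$. Now apply Theorem 3(a).

(iii) An edge at the origin meets every $B_\rho$, which gives the first statement. Under the symmetry, a nonempty connected section by a parallel must be the whole parallel. If the barrier for the pointing angle vanished, the complement of $K_\rho$ would consist of at most two disjoint caps. This contradicts (ii). ∎

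**Remark 3 (The LBF model sets).** Truncate the ray, the circular cone and the cylinder of [1] by a thrust ceiling $|u|\le\bar\rho$. Their slices are closed caps about $e_3$, possibly reduced to a point, and they have no peak below $\bar\rho$. So $\Delta=0$ for both angles. Reserve zero is possible on all of $(0,\bar\rho)$ for the ray and the cone. For the cylinder of radius $r_{xy}$ it is possible exactly when $r_{xy}\notin I$, because the rim of the base is stationary.

**Remark 4 (A box).** A parallelepiped is suggested in [1] as a more accurate force set. Take $\mathcal U=[-\ell,\ell]^2\times[0,F]$ with $\sqrt2\,\ell<\rho<F$. These slices are connected and contain no stationary point.

The four corners of $K_\rho$ are at angle $\theta_c=\arcsin(\sqrt2\,\ell/\rho)$ from $e_3$. Any continuum in $K_\rho$ joining two corners meets $y_1y_2=0$, where this angle is at most $\arcsin(\ell/\rho)$. Choose $A$ with $\angle(Ae_3,f)=\pi$ for the rotation angle, or with $\angle(Ae_3,f)\ge\theta_c$ for the pointing angle. Then $D^*=\angle(Ae_3,f)-\theta_c$, and every corner carries a minimizer. Since $D(R,A)\ge\angle(Ae_3,f)-\angle(e_3,y)$, we obtain

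$$
\beta(f,A)\ge\arcsin\frac{\sqrt2\,\ell}{\rho}-\arcsin\frac{\ell}{\rho}.
$$

For a hovering mass of 1.8 kg and lateral bounds of 3 N and 10 N, which are the values used in [1], this bound is about $4.1^\circ$ and $18.7^\circ$. For the pointing angle, the loss already occurs when the reference is tilted by only $\theta_c$.

**Remark 5 (A cube).** Let $\mathcal U=[-1,1]^3$ and $D=d$. On $I=(0,\sqrt2)$ the loss can be made arbitrarily small. A positive reserve is needed there, because the face centers are stationary. Above $\sqrt2$ the slices have eight components, and position priority with arbitrarily small reserve is impossible.

## V. Coupled Rotor Limits

With fixed rotors and bounded rotor thrusts, the wrench $(u,\tau)$ is confined to a convex polytope $\mathcal W\subset\mathbb R^6$. Assume $0\in\mathcal W$, and let

$$
\mathcal U=\{u:(u,0)\in\mathcal W\}
$$

be the zero-moment force set. For $u\in\mathcal U$, let $r(u)$ be the largest radius such that $(u,\tau)\in\mathcal W$ whenever $|\tau|\le r(u)$. It is a minimum of finitely many affine functions, so it is continuous and concave, and it is nonnegative on $\mathcal U$. Assume $r(u^*)>0$ for some $u^*\in\mathcal U$. Standard quadrotors satisfy this assumption.

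In this section, controllers must respect $(u,\tau)\in\mathcal W$. Property (P2) is required for eventually $\mu$-feasible references that also satisfy $r(R_r^Tf_r)\ge\mu$ for all large $t$.

Call $\delta$ *attainable in slow flight* if, for all $[a,b]\subset I$, $\mu>0$ and $\Omega>0$, there are $L>0$ and such a priority controller with loss at most $\delta$ and with $\limsup|\omega|\le\Omega$ on every solution.

**Theorem 4.** Under these assumptions, if some $K_\rho$ with $\rho\in I$ is disconnected, then no $\delta$ is attainable in slow flight. Otherwise, every $\delta>\Delta$ is attainable in slow flight, and no $\delta<\Delta$ is.

*Proof. Construction.* Suppose the slices are connected. By Proposition 1(iii), no peak has norm in $I$. We modify (4) so that the planned force always leaves some moment available.

Choose a smooth $\psi:\mathbb R^3\to[0,1]$ that equals $1$ on $\{u\in\mathcal U:r(u)\le\mu/2\}$ and $0$ on $\{u\in\mathcal U:r(u)\ge\mu\}$. Put $\kappa=1+2|u^*|/a'$ and take $\kappa\eta\le1/2$. In (4), replace $z$ by

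$$
z'=\big(1-\kappa\eta\psi(z)\big)z+\eta\psi(z)u^*.
$$

This is a convex combination of $z$, $u^*$ and $0$. Since $|z|\ge a'/2$, we have $|z'|\le|z|$. Also $|z'-z|=O(\eta)$. So Lemma 4 remains valid with different constants $\eta_1,C_1$, its last statement now requiring $r(v)\ge\mu$ for large $t$.

By concavity,

$$
r(z')\ge\min\{\mu/4,\ \eta\,r(u^*)\}=:2r_0>0.
$$

The weight $\lambda$ in Lemma 5 is at most $1/2$, so $r(u)\ge r_0$ at all times. The proof of Proposition 2 is otherwise unchanged. Its controller respects $\mathcal W$ and the bound $\Omega$ whenever $CL^2\le r_0$ and $CL\le\Omega$.

*Obstruction.* Let $\delta$ be attainable, $|f|\in I$, $R_0,R_1\in\mathcal R(f)$ and $A\in SO(3)$. For large $n$, put

$$
u_i^n=(1-\tfrac1n)R_i^Tf+\tfrac1nu^*,\qquad
\rho_n=(1-\tfrac1n)\min_i|u_i^n|,\qquad f_n=\rho_nf/|f|.
$$

Then $f_n\to f$. Choose $R_i^n\to R_i$ with $(R_i^n)^Tf_n=\rho_nu_i^n/|u_i^n|$. For some $\mu_n>0$, these two attitudes have both the thrust reserve and the moment reserve required in (P2).

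Run the reference of Lemma 2, with data $f_n,R_0^n,R_1^n,A$, against a controller with reserve $\mu_n$ and $\Omega=1/n$. Its limit set $\Gamma_n$ is a continuum that contains $R_0^n,R_1^n$ and satisfies (2) for these attitudes.

Average (1) over $[t,t+1]$. For large $t$, the mean force is $R(t)^Tf_n+O(1/n)$ and the mean moment is $O(1/n)$. The mean wrench belongs to $\mathcal W$. Hence $(R^Tf_n,0)$ is within $O(1/n)$ of $\mathcal W$ for every $R\in\Gamma_n$.

A Hausdorff limit of the $\Gamma_n$ is therefore a continuum in $\mathcal R(f)$ that contains $R_0,R_1$ and satisfies (2). As in Section III-A, the slices are connected and $\Delta\le\delta$. ∎

If the rotor thrusts are nonnegative and every rotor axis has a positive $e_3$ component, then the origin is a vertex of $\mathcal U$. When $\mathcal U$ is three-dimensional, Corollary 1(iii) and Theorem 4 show that such a multirotor cannot attain arbitrarily small rotation-angle loss in slow flight.

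## VI. Conclusions

For compact convex force sets containing the origin, and away from zero and maximal thrust, position priority is decided by the spherical slices. Their connectedness decides whether it is possible. Stationary points decide whether a thrust reserve is needed. In the absence of peaks, the barrier $\Delta$ is the exact infimum of the attitude loss. The program of [1] can thus be carried out globally and with arbitrary accuracy for its round model sets. For typical polytopes, a positive loss is a property of the vehicle that no causal controller removes.

The results assume an exact model and access to the state and to the current reference derivatives. The planner is obtained by compactness, and we have not estimated its computational cost or the growth of $C$ as $\delta$ approaches $\Delta$. Fast flight under coupled rotor limits remains open.

## VII. Appendix

**Lemma 5.** Let $\mathcal G\subset\mathcal U$ be compact and contain no stationary point. There are $\eta_0,C_0>0$ and a map $\Lambda$, smooth near the compact set

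$$
Z=\{(z,\rho):\operatorname{dist}(z,\mathcal G)\le\eta_0,\ |z|\le\rho\le|z|+\eta_0\},
$$

such that, on $Z$,

$$
|\Lambda|=\rho,\qquad|\Lambda-z|\le C_0(\rho-|z|),\qquad\Lambda=(1-\lambda)z+\lambda w
$$

for some $w\in\mathcal U$ and $\lambda\in[0,1/2]$. In particular, $\Lambda(z,\rho)\in\mathcal U$ when $z\in\mathcal U$.

*Proof.* For each $u\in\mathcal G$, choose $w_u\in\mathcal U$ with $u^T(w_u-u)>0$. Then $z^T(w_u-z)>0$ for $z$ near $u$. A partition of unity gives a smooth $\mathcal U$-valued map $w(z)$ such that $k(z)=z^T(w(z)-z)$ has a positive lower bound on a compact neighborhood of $\mathcal G$. The equation $|z+\lambda(w(z)-z)|=\rho$ has the solution

$$
\lambda=\frac{\rho^2-|z|^2}{k(z)+\sqrt{k(z)^2+|w(z)-z|^2(\rho^2-|z|^2)}}.
$$

For small $\eta_0$ it is smooth near $Z$. On $Z$ it is nonnegative and $O(\rho-|z|)$, hence at most $1/2$ after decreasing $\eta_0$. ∎

The next lemma combines an argument familiar in approximation theory [10] with Banchoff's classification [12]. We prove it for completeness.

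**Lemma 6.** Let $K\subset S^2$ be compact and nonempty, and let $N(x)$ be the set of its points nearest to $x$. Then $N(x)$ is connected for every $x\in S^2$ if and only if $S^2\setminus K$ is a union of pairwise disjoint open caps.

*Proof.* Suppose the complement has this form. The boundary of each cap lies in $K$. So for $x$ in a cap, $N(x)$ is either one point or the whole boundary of the cap. For $x\in K$, it is $\{x\}$.

Conversely, suppose every $N(x)$ is connected.

*Step 1: $K$ meets each closed cap $B$ in a connected or empty set.* Otherwise, split $K\cap B$ into disjoint nonempty compact sets $F_0,F_1$, and pick $y_i\in F_i$. Let $x_t$ run along minimizing arcs from $y_0$ to the center of $B$ and then to $y_1$. The triangle inequality gives $N(x_t)\subset B$, so each $N(x_t)$ lies in exactly one $F_i$. The two sets $\{t:N(x_t)\cap F_i\ne\emptyset\}$ are closed and nonempty, and they partition an interval. This is impossible.

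*Step 2: if $G$ is a component of $S^2\setminus K$, no circle contains points $g_0,k_0,g_1,k_1$ in this cyclic order with $g_i\in G$ and $k_i\notin G$.* Suppose one does. Moving the $k_i$ along their arcs, we may assume $k_i\in\partial G\subset K$. Apply a Möbius transformation so that $g_0=0$, $g_1=\infty$, and $k_0>0>k_1$ are real. Join $0$ to $\infty$ by a path $\gamma$ in $G$.

By Step 1, $k_0$ and $k_1$ lie in one component of the closed upper half-plane minus $\gamma$. This set is relatively open, so a path in it joins them. The same holds in the closed lower half-plane. The two paths form a loop that winds once around $0$ and avoids $\gamma$, a contradiction.

*Step 3: $G$ is a cap.* Send a point of $\partial G$ to infinity. Step 2, applied to straight lines, shows that $G$ is convex. Its complement in the plane is also convex. Indeed, suppose a point of $G$ lies on the segment between $k_0,k_1\notin G$. Since $G$ is unbounded, we can take $g\in G$ arbitrarily far away. On the circle through $k_0,k_1,g$, the arc from $k_0$ to $k_1$ that avoids $g$ is then arbitrarily close to the segment. It therefore meets the open set $G$, contradicting Step 2.

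Thus $G$ is an open half-plane or the whole plane, which on the sphere is an open cap. ∎
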